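# A Noise Threshold for Removing Spurious Correlation in the Meta-SCM with Scalar Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The meta structural causal model (meta-SCM) of Chen et al. seeks to remove spurious correlation by identifying latent factors and passing only the causal ones to each task. Identifiability concerns the noiseless source, but a predictor sees a noisy one. We ask when a randomized encoder, even one that knows the true model, can make the selected codes insensitive to the non-causal factors.

We consider scalar factors, a shared diffeomorphic source map, noise with some finite moment, and a shared encoder whose codes diverge when their factors do. Suppose the uniform identifiability condition (UIC) holds and the noise characteristic function is $O(e^{-c|\xi|^\beta})$ with $\beta>1$, as for Gaussian noise. We prove that exact removal is possible only if each task's causal factors are a reparametrized *linear* projection of the noiseless source.

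For source maps at bounded distance from an invertible linear map, we locate the threshold. Decay faster than every $e^{-C|\xi|\log|\xi|}$ forces linearity. If the characteristic function is instead bounded below at such a rate, we construct exact encoders for nonlinear sources. A further theorem covers vector factors, assuming Gaussian noise, a bi-Lipschitz source map and an encoder within bounded distance of its inverse.

## 1 Introduction

Instruction tuning trains one model on many tasks, and that model may learn correlations that fail on new data. Chen et al. [1] address this with the meta-SCM. All latent factors generate the source, and each task's label depends on a subset of them. Their UIC requires the columns of the task–factor matrix to be distinct. They use it to argue that the factors can be recovered without mixing, so that masking the non-causal factors prevents spurious prediction.

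There is a step between these two conclusions. The identifiability argument removes noise from the *distribution* of the source by deconvolution. At test time, the encoder receives a single noisy source. The law of the resulting error in a causal code may depend on the non-causal factors, and hence on the dataset.

We study how far the guarantee can be extended to the codes that are actually computed. The answer depends on a property of the noise that identifiability ignores. Gaussian and Cauchy noise both satisfy the denoising assumption of [1], yet they fall on opposite sides of our threshold.

Our contributions are as follows. The first three concern scalar factors, with the source map and encoder shared across tasks (Section 3.1).

1. **Impossibility.** Under the UIC and Gaussian or similarly smooth noise, no responsive encoder removes spurious correlation unless the source is linear for every task (Theorem 1).
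2. **A sharp noise threshold.** For near-linear source maps, the critical decay of the characteristic function is $e^{-\Theta(|\xi|\log|\xi|)}$. If the characteristic function is bounded below at this rate, a class of nonlinear sources admits one encoder that works exactly for all masks (Theorem 2).
3. **The role of the UIC.** For isotropic $\beta$-stable noise, nonlinear examples exist exactly when $\beta\le1$ or two nonzero columns coincide (Corollary 2).
4. **Vector factors.** Linearity is forced for any single task under Gaussian noise, if the source map is bi-Lipschitz and the encoder stays within bounded distance of its inverse (Theorem 4).

## 2 Related Work

**Identifiability Analysis.** The deconvolution step of [1] follows Khemakhem et al. [2]. Other results identify factors from task sparsity [3], partial views [4] or set operations on dependency structures [5]. They determine the generating map or its inverse up to an equivalence. Our impossibility results apply even when that map is known.

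**Invariant Prediction.** Liu et al. [6] observe that, under noisy generation, the posterior of a causal factor depends on the domain's prior. They also bound the resulting out-of-distribution error. This is the closest work in causal representation learning. Their observation leaves open whether another encoder has an invariant output law. We show that both answers occur, depending on the noise.

**Elimination of Nuisance Parameters.** Linnik asked which functions of a parameter admit nontrivial tests whose power depends on that function alone (see [7, 8]). Palamodov [8] studied these *verifiable functions* for $N(\xi,\sigma^2)$ by complexification, an idea that we borrow.

Lou, Bresler and Pananjady construct approximate reductions from Laplace and other sources [9]. They also reduce a scalar Gaussian to a Gaussian with nonlinearly transformed mean [10]. We follow them in first constructing a signed kernel, but we restore positivity by a convolution that preserves exact invariance. To our knowledge, the noise threshold and the connection with the UIC are new.

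## 3 Problem Formulation and Theory

### 3.1 Meta Structural Causal Model

We use the following instance of the model in [1]:
$$X=f(L)+\varepsilon,\qquad Y_t=f_t(L_{S_t})+\varepsilon_t,\qquad t=1,\dots,m.$$

- $L\in\mathbb R^n$ collects the scalar factors. Only its law varies with the dataset. The noises are independent of $L$ and of each other.
- $A\in\{0,1\}^{m\times n}$ is the task–factor matrix, and $S_t=\{i:A_{ti}=1\}$. We assume $\emptyset\ne S_t\ne\{1,\dots,n\}$.
- An *encoder* is any Markov kernel $K$ producing a code $Z\in\mathbb R^n$ from $X$. Task $t$ receives $Z_{S_t}$.
- $P_\ell$ and $E_\ell$ denote probability and expectation given $L=\ell$. We write $\hat\mu(\xi)=Ee^{\mathrm i\xi\cdot\varepsilon}$.

**Assumption 1 (Bijective).** The map $f$ is a $C^1$ diffeomorphism of $\mathbb R^n$, with inverse $g$.

**Assumption 2 (Moment).** $E|\varepsilon|^\eta<\infty$ for some $\eta\in(0,1]$.

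Both assumptions hold throughout.

**Definition 1 (Leakage).** The leakage of an encoder is
$$\delta(K)=\max_t\ \sup_{\ell_{S_t}=\ell'_{S_t}}\ \sup_{E\text{ Borel}}\big|P_\ell(Z_{S_t}\in E)-P_{\ell'}(Z_{S_t}\in E)\big|.$$
The encoder is *spurious-free* if $\delta(K)=0$. It is *responsive* if, for every $i\in\bigcup_tS_t$ and all fixed values of the other factors, $|Z_i|\to\infty$ in probability as $\ell_i\to+\infty$.

Responsiveness excludes encoders such as constants. It holds whenever $\sup_\ell E_\ell|Z-\ell|<\infty$.

**Spurious Correlation.** If $\delta(K)=0$, the law of $(Z_{S_t},Y_t)$ depends only on the law of $L_{S_t}$. No predictor using $Z_{S_t}$ is then affected by a non-causal shift.

When $\varepsilon$ has a density, even a weak form of this robustness implies $\delta(K)=0$. Suppose that, for each $t$, the law of $Z_{S_t}$ under $L\sim N(\theta,I)$ depends only on $\theta_{S_t}$, for $\theta$ in some open ball. The Gaussian convolution of the continuous function $\ell\mapsto P_\ell(Z_{S_t}\in E)$ is analytic, so it depends only on $\theta_{S_t}$ everywhere. Injectivity of Gaussian convolution gives the claim.

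**Definition 2 (Linearity).** The map $f$ is *task-linear* if, for every $t$, the fibres of $g_{S_t}$ are the translates of one linear subspace. Equivalently, $g_{S_t}(x)=\phi_t(B_tx)$ for an $|S_t|\times n$ matrix $B_t$ and a diffeomorphism $\phi_t$. It is *near-linear* if $f(\ell)-B\ell$ is bounded for some invertible $B$.

### 3.2 The UIC Forces Linearity

**Theorem 1.** *Suppose the nonzero columns of $A$ are distinct, as they are under the UIC. Assume one of the following:*

*(a) $|\hat\mu(\xi)|\le Ce^{-c|\xi|^\beta}$ for some $C,c>0$ and $\beta>1$.*

*(b) The map $f$ is near-linear, and $\dfrac{\log(1/|\hat\mu(\xi)|)}{|\xi|\log|\xi|}\to\infty$ as $|\xi|\to\infty$.*

*Then a responsive spurious-free encoder exists if and only if $f$ is task-linear.*

**Proof sketch.** (1) Expectations of bounded functions of a code are entire functions of the noiseless source. (2) On a suitable affine slice, invariance gives two of them a common inner function. (3) Growth estimates for compositions force its real level sets to be hyperplanes. (4) Distinct columns allow induction over the factors. The full proof is in Appendices A.1 and A.2.

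Case (a) includes all noise with an independent nondegenerate Gaussian component. Taking $A=I$ expresses the demand that no code mix in any other factor. The theorem then forces $f(\ell)=B(\phi_1(\ell_1),\dots,\phi_n(\ell_n))^\top$, which is linear mixing of reparametrized factors.

Zero leakage cannot be approached at bounded error either.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose $f$ is not task-linear. For every $\tau<\infty$ there is $\delta_0>0$ such that all encoders with $\sup_\ell E_\ell|Z-\ell|\le\tau$ have $\delta(K)\ge\delta_0$.*

### 3.3 Sharpness

**Theorem 2.** *Suppose that, for some $c,C_0>0$,*
$$|\hat\mu(\xi)|\ge c\,e^{-C_0|\xi|\log(2+|\xi|)}\quad\text{for all }\xi.\tag{1}$$
*Let $0<\omega<1/(C_0(1+n/\eta))$. Suppose $g(x)=Bx+\gamma(x)$, where $B$ is invertible and $\gamma$ is bounded with Fourier support in $\{|\xi|\le\omega\}$.*

*Then there is an encoder for which the law of $Z-\ell$ under $P_\ell$ does not depend on $\ell$. It is responsive and spurious-free for every $A$.*

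**Proof sketch.** (1) Expand a band-limited density centred at $g(x)$ in powers of $\gamma$. (2) Deconvolve each term; the Taylor factor $1/j!$ absorbs the cost in (1). (3) Add a fixed noise that makes the kernel nonnegative. See Section 4 and Appendix A.3.

For any $A$, choose $i\in S_1$ and $k\notin S_1$. Then $g(x)=x+\sin(\omega x_k)e_i$ is covered, and its inverse is near-linear but not task-linear. Thus the rate in Theorem 1(b) and the restriction $\beta>1$ in Theorem 1(a) are both sharp. Laplace and Cauchy noise satisfy (1) for every $C_0>0$, so they allow every bandwidth $\omega$.

Noise laws exist at the threshold and just beyond it. For $p\ge0$, the symmetric infinitely divisible law with no Gaussian part and Lévy density $|v|^{-n-1}\log^p(1/|v|)\mathbf 1_{|v|<1/2}$ has $\log(1/\hat\mu(\xi))\asymp|\xi|\log^p|\xi|$. Theorem 2 applies for $p\le1$, and Theorem 1(b) for $p>1$.

The column condition in case (a) is also needed.

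**Theorem 3.** *Suppose two nonzero columns of $A$ coincide and $\varepsilon$ has a rotation-invariant density. Then some analytic $f$ is not task-linear, although $Z=g(X)$ is responsive and spurious-free.*

**Proof sketch.** A non-causal factor rotates the two factors with equal columns. This is the screw motion familiar from metric fibrations of Euclidean space [11]. See Appendix A.4.

Theorems 1–3 immediately give a complete answer for stable noise.

**Corollary 2.** *Let $\hat\mu(\xi)=e^{-c|\xi|^\beta}$ with $c>0$ and $0<\beta\le2$. Some $f$ that is not task-linear admits a responsive spurious-free encoder if and only if $\beta\le1$ or two nonzero columns of $A$ coincide.*

### 3.4 Vector Factors

The coordinates of a vector factor have equal columns, so Theorem 1 does not cover them. The next result needs no column condition. It concerns one task, and therefore also applies to task-specific source maps and encoders.

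**Theorem 4.** *Let $\varepsilon$ be centred nondegenerate Gaussian, let $f$ be bi-Lipschitz, and let $S=S_t$. Suppose $|Z_S-g_S(X)|\le b$ almost surely for some constant $b$. If the law of $Z_S$ under $P_\ell$ depends only on $\ell_S$, then the fibres of $g_S$ are the translates of one linear subspace.*

This includes every deterministic Lipschitz encoder $Z_S=e(X)$ with uniformly bounded mean error, because
$$|e(x)-g_S(x)|\le E|e(x+\varepsilon)-g_S(x)|+\mathrm{Lip}(e)\,E|\varepsilon|.$$

**Proof sketch.** (1) Probabilities of distant outputs yield convex functions that are constant on fibres. (2) These confine a fibre near a subspace, following the idea of the soul construction [12]. (3) Distant outputs also determine all normals of each fibre. See Appendix A.5.

## 4 Method

We describe the encoder of Theorem 2. We may take $B=I$, by constructing the encoder for $B^{-1}g$ and multiplying its output by $B$.

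Fix a Schwartz probability density $\kappa$ with Fourier support in the unit ball. Put $\kappa_\tau=\tau^{-n}\kappa(\cdot/\tau)$, where $\tau\ge1$ will be large. The encoder has three components.

**Expansion.** Since $\kappa_\tau$ is entire, $\kappa_\tau(z-g(x))=\sum_{j\ge0}T_j(x,z)$, where
$$T_j(x,z)=\sum_{|\alpha|=j}\frac{(-\gamma(x))^\alpha}{\alpha!}(\partial^\alpha\kappa_\tau)(z-x).$$
Each $T_j(\cdot,z)$ is integrable, with Fourier support in the ball of radius $R_j=1+j\omega$.

**Deconvolution.** Lemma 4 provides real integrable functions $\nu_R$ with $\hat\nu_R\hat\mu=1$ on the ball of radius $R$. Define the signed kernel
$$K_0(x,z)=\sum_{j\ge0}\int T_j(x+v,z)\,\nu_{R_j}(v)\,dv.\tag{2}$$

**Positivity Correction.** Appendix A.3 gives a function $\Xi\ge0$ of small integral such that $|K_0(x,z)-\kappa_\tau(z-x)|\le\Xi(z-x)$. Set
$$a=\int e^{-|v|}\kappa(v)\,dv,\qquad w_0(z)=e^{-|z|/\tau},\qquad w=w_0+\sum_{k\ge1}w_0*(\Xi/a)^{*k}.$$
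On input $x$, the encoder samples from the density
$$K(x,\cdot)=K_0(x,\cdot)*w/\|w\|_1.\tag{3}$$

## 5 Conclusions

Identifying causal factors does not by itself make prediction insensitive to non-causal ones. For scalar factors and a shared responsive encoder, the UIC makes exact insensitivity under Gaussian noise possible only for task-linear sources. For near-linear sources, this obstruction disappears at the decay rate $e^{-C|\xi|\log|\xi|}$.

The results have several limitations. The source and latent dimensions are equal. The constant in Corollary 1 is not explicit, and we do not optimize the error in Theorem 2. For unrestricted diffeomorphisms, we determine the critical exponent $\beta=1$ but not the finer threshold. Arbitrary randomized encoders of vector factors remain open.

# Appendix

**Overview.** Appendix A.1 contains the lemmas for Theorem 1. Appendix A.2 proves that theorem and Corollary 1. Appendices A.3–A.5 prove Theorems 2–4.

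## A Lemmas and Proofs

**Notations.** Positive constants $c,C$ may change between lines. For an entire function $\psi$ of one variable, let $M(r,\psi)=\max_{|w|\le r}|\psi(w)|$. We use three classical facts.

- **(F1)** (Pólya [13].) There is an absolute $c_0>0$ such that $M(c_0M(r,k),\psi)\le M(2r,\psi\circ k)$ for all entire $\psi,k$ with $k(0)=0$.
- **(F2)** (Wiman–Heins [14].) If $\psi$ is nonconstant and entire, and $\min_{|w|=R}|\psi(w)|\le1$ for every $R$, then $\log M(R,\psi)\ge c\sqrt R$ for all large $R$.
- **(F3)** (Bernstein; see [15].) An entire function of exponential type at most $\sigma$ that lies in $L^p(\mathbb R)$, $1\le p\le\infty$, satisfies $\|\psi'\|_p\le\sigma\|\psi\|_p$. In particular, a function of type zero that is bounded on $\mathbb R$ is constant.

### A.1 Lemmas

**Lemma 1.** *Assume the noise condition in Theorem 1(a) or (b). There is an increasing $\Gamma\ge1$ such that, for every measurable $\phi:\mathbb R^n\to[0,1]$, the function $u(x)=E\phi(x+\varepsilon)$ extends to an entire function with*
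$$\log|u(x+\mathrm iy)|\le\Gamma(|y|).\tag{4}$$
*In case (a), $\Gamma$ is polynomially bounded. In case (b), $\log\Gamma(r)=o(r)$. All such $u$ share a Lipschitz constant $\Lambda$ on $\mathbb R^n$.*

*Proof.* Let $J(r)=1+\int|\hat\mu(\xi)|e^{r|\xi|}d\xi$. In case (a), $\log J(r)\le C(1+r^{\beta/(\beta-1)})$. In case (b), $|\hat\mu(\xi)|\le C_qe^{-q|\xi|\log|\xi|}$ for every $q>0$. Since
$$\sup_{s>0}\{(r+1)s-qs\log s\}=qe^{(r+1)/q-1},$$
we get $\log J(r)\le C_q'e^{r/q}$. By Fourier inversion, the noise has an entire density $p$ with $|p(z)|\le J(|\operatorname{Im}z|)$.

Let $\phi_0$ be the restriction of $\phi$ to $|v|<1$. For $j\ge1$, let $\phi_j$ be its restriction to $2^{j-1}\le|v|<2^j$. The entire functions $u_j(z)=\int\phi_j(v)p(v-z)\,dv$ satisfy
$$|u_j(z)|\le C2^{jn}J(|\operatorname{Im}z|).$$

Fix $r\ge1$ and real vectors with $|x|,|y|\le r$. Consider $\zeta\mapsto u_j(x+\zeta y)$ on the upper half-disc of radius $s$. Let $\theta$ be the harmonic measure of its arc at $\mathrm i$. Fix $s$ so large that $\theta n-(1-\theta)\eta\le-\eta/2$.

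If $2^j\ge4(s+1)r$, the function is at most $P(|\varepsilon|\ge2^{j-2})\le C2^{-j\eta}$ on the diameter. The two-constants theorem gives
$$|u_j(x+\mathrm iy)|\le C2^{-j\eta/2}J(sr).$$
The remaining indices contribute at most $Cr^nJ(sr)$. Hence $\sum_j u_j$ converges locally uniformly and extends $u$.

Applying this bound at $x=0$ to translates of $\phi$ gives
$$|u(x+\mathrm iy)|\le C(1+|y|)^nJ(s+s|y|)\quad\text{for all }x,y.$$
This proves (4). Cauchy's estimates give $\Lambda$. ∎

The next lemma is classical in substance [16]. We include a proof of the form that we need.

**Lemma 2.** *If $u_1,u_2$ are nonconstant entire functions on $\mathbb C^d$ with $du_1\wedge du_2=0$, then $u_j=\psi_j\circ h$ for entire functions $h:\mathbb C^d\to\mathbb C$ and $\psi_j:\mathbb C\to\mathbb C$.*

*Proof.* Divide $du_1$ by a greatest common divisor of its coefficients. This gives a holomorphic form $\alpha$ with $\alpha\wedge d\alpha=0$, whose zero set $E$ has codimension at least two. Off $E$, Frobenius' theorem gives a local coordinate $w$ with $dw$ proportional to $\alpha$. Locally, $(u_1,u_2)$ is therefore a nonconstant holomorphic curve parametrized by $w$.

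Let $\Sigma$ be the space of germs of injective holomorphic curves in $\mathbb C^2$, up to reparametrization. Its components are Riemann surfaces, and evaluation $\Sigma\to\mathbb C^2$ is holomorphic. This is the analytic configuration of Weierstrass and Weyl [17].

Every nonconstant curve germ is, in a suitable coordinate, an injective germ composed with a power map. The injective germ is unique up to reparametrization. Our local curves thus define a holomorphic map $\mathbb C^d\setminus E\to\Sigma$ whose evaluation is $(u_1,u_2)$.

The domain is connected and simply connected, so this map lifts to a map $h$ into the universal cover of one component. That cover carries a nonconstant holomorphic function, so it is the disc or the plane. Riemann's second extension theorem extends $h$ across $E$, and Liouville's theorem excludes the disc. Take $(\psi_1,\psi_2)$ to be the covering map followed by evaluation. ∎

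**Lemma 3.** *Let $G$ be one coordinate of a $C^1$ diffeomorphism of $\mathbb R^d$. Let $u_1,u_2$ be entire functions satisfying (4) and constant on the level sets of $G$. Suppose $(u_1,u_2)(\mathbb R^d)$ is a dense subset of $[0,1]^2$. Assume either:*

*(a) $\Gamma$ is polynomially bounded; or*

*(b) $\log\Gamma(r)=o(r)$, and $G$ is at bounded distance from a linear function.*

*Then the level sets of $G$ are parallel hyperplanes.*

*Proof.* **Step 1. Factorization.** On $\mathbb R^d$, both $du_j$ are multiples of $dG$. Hence $du_1\wedge du_2=0$ there, and so on $\mathbb C^d$. Write $u_j=\psi_j\circ h$ by Lemma 2.

The level sets of $G$ are connected and those of $\psi_1$ are discrete. Thus $h=\lambda\circ G$ on $\mathbb R^d$ for a continuous $\lambda:\mathbb R\to\mathbb C$. After shifting $h$, assume $\lambda(0)=0$. By the identity theorem, $\lambda$ is not constant on any interval. Consequently,
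$$\text{if }h\text{ is constant on a real line, so is }G.\tag{5}$$

The set $\lambda(\mathbb R)$ is unbounded. Otherwise, $(\psi_1,\psi_2)$ would map its compact closure onto $[0,1]^2$. Then $\psi_1=1/2$ at infinitely many points of a compact set, which is impossible.

**Step 2. Growth.** The connected set $\lambda(\mathbb R)$ meets every circle centred at zero, and $|\psi_1|\le1$ on it. So (F2) applies to $\psi_1$.

Let $F=G^{-1}(0)$. For $x\in F$ and a complex unit vector $v$, apply (F1) to $k(\zeta)=h(x+\zeta v)$. By (4),
$$\log M(c_0M(r,k),\psi_1)\le\Gamma(2r).$$
Together with (F2), this yields
$$|h(x+z)|\le C\,\Gamma(2|z|)^2\qquad(x\in F,\ z\in\mathbb C^d).\tag{6}$$

**Step 3. Case (b).** By (6), $h$ has exponential type zero. The linear function approximating $G$ is nonzero, because $G$ is onto. Let $H$ be its kernel. On each real line parallel to $H$, the function $G$ is bounded, and hence so is $h$. By (F3) and (5), $G$ is invariant under $H$.

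**Step 4. Case (a).** By (6), $h$ is a polynomial, and its translates $h(x+\cdot)$, $x\in F$, have bounded coefficients. We use a standard argument about such translates (compare [18]).

Write $h=h_0+\dots+h_q$ in homogeneous parts. Set $H_{q+1}=\mathbb R^d$ and
$$H_j=\{v\in\mathbb R^d:\partial_vh_i=0\text{ for all }i\ge j\}.$$
Suppose $F$ lies within bounded distance of $H_{j+1}$, where $j\ge1$. Let $x'$ be the projection of $x\in F$ onto $H_{j+1}$. The polynomials $h(x'+\cdot)$ still have bounded coefficients. Their parts of degree $j-1$ are $h_{j-1}+\partial_{x'}h_j$.

The linear map $v\mapsto\partial_vh_j$ on $H_{j+1}$ has kernel $H_j$, so $F$ lies within bounded distance of $H_j$. By downward induction, this holds for $H=H_1$.

By (5), $G$ is invariant under $H$. Its restriction to $H^\perp$ is onto $\mathbb R$ and has a bounded zero set. If $\dim H^\perp\ge2$, it has constant sign outside a ball, contradicting surjectivity. Hence $H$ is a hyperplane.

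In both cases, $G$ is a submersion invariant under a hyperplane. It is strictly monotone in the normal coordinate, which proves the lemma. ∎

**Intuition.** A responsive code needs an outer function $\psi_1$ that is bounded along an unbounded curve. Such a function grows quickly elsewhere in $\mathbb C$. Smooth noise limits the growth of $\psi_1\circ h$, which leaves too little room for $h$ to have curved level sets.

### A.2 Proof of Theorem 1 and Corollary 1

For each nonzero column $i$, put
$$U_i=\bigcap_{t:\,i\in S_t}S_t,\qquad V_i=U_i\setminus\{i\}.$$
If $j\in V_i$, then column $j$ is nonzero and $U_j\subseteq U_i$. Also $i\notin U_j$, since otherwise the two columns would coincide. Therefore
$$V_i=\bigcup_{j\in V_i}U_j,\qquad S_t=\bigcup_{i\in S_t}U_i.\tag{7}$$

Call a set $U$ *flat* if the fibres of $g_U$ are the translates of one subspace. The empty set is flat, and unions of flat sets are flat.

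Suppose $K$ is responsive and spurious-free. We prove that each $U_i$ is flat by induction on $|U_i|$. By (7), this implies task-linearity. The induction hypothesis makes $V_i$ flat. Its fibres, which we call *slices*, are the translates of a subspace $N$.

**Step 1. Test functions.** Fix a slice $\Pi$. Responsiveness gives points $\ell^{(k)}\in g(\Pi)$, differing only in coordinate $i$, and increasing radii $r_k$ with
$$P_{\ell^{(k)}}(r_k\le|Z_i|<r_{k+1})\ge1-1/k.$$
Let $(a_k)$ be dense in $[0,1]^2$. Define $\chi(z)=a_k$ for $r_k\le|z|<r_{k+1}$, and $\chi=0$ elsewhere. Put
$$(u_1,u_2)(x)=E_{g(x)}\chi(Z_i).$$
Lemma 1 applies to both components. Their joint image on $\Pi$ is dense in the square, because $(u_1,u_2)(f(\ell^{(k)}))-a_k\to0$.

**Step 2. One slice.** Every coordinate outside $U_i$ is omitted by some task containing $i$. Changing those coordinates one at a time shows that the law of $Z_i$ depends only on $\ell_{U_i}$. Hence, in every slice, $u_1,u_2$ are constant on the level sets of $g_i$.

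The map $g_{V_i^c}$ restricts to a diffeomorphism from $\Pi$ onto Euclidean space. In case (b), $g$ is near-linear because $f$ is. Lemma 3 now shows that the level sets of $g_i$ in $\Pi$ are translates of a hyperplane $H_\Pi$ of $N$.

**Step 3. Comparing slices.** Let $\Pi'=\Pi+e$ with $|e|<1/(2\Lambda)$. Suppose $H_\Pi\ne H_{\Pi'}$, so that their sum is $N$. For $x\in\Pi$, $v\in H_\Pi$ and $v'\in H_{\Pi'}$,
$$u_1(x)=u_1(x+v),\qquad u_1(x+v+e)=u_1(x+v+v'+e).$$
The oscillation of $u_1$ on $\Pi$ is then at most $2\Lambda|e|<1$, contrary to Step 1. Thus $H_\Pi$ is locally constant in $\Pi$, and so constant. This proves that $U_i$ is flat.

**Step 4. The converse.** Suppose $f$ is task-linear, and take $Z=g(X)$. Then
$$Z_{S_t}=\phi_t\big(\phi_t^{-1}(\ell_{S_t})+B_t\varepsilon\big),$$
so the encoder is spurious-free.

The map $g_{U_i}$ is invariant under $N_i=\sum_{t:\,i\in S_t}\ker B_t$. Changing one latent coordinate at a time shows that any two points of a fibre differ by an element of $N_i$. Being open, $g_{U_i}$ induces a homeomorphism $\mathbb R^n/N_i\to\mathbb R^{U_i}$.

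For fixed $\varepsilon$, it follows that $|Z_{U_i}|\to\infty$ as $\ell_i\to\infty$. Meanwhile $Z_j$ is unchanged for $j\in V_i$, since $i\notin U_j$. Hence the encoder is responsive. ∎

**Proof of Corollary 1.** Suppose encoders $K_k$ have mean error at most $\tau$ and $\delta(K_k)\to0$. Their joint laws of $(X,Z)$ under $P_0$ are tight and have a common $X$-marginal. Take a weak subsequential limit and disintegrate it to obtain an encoder $K$.

Expectations of $r(X)\chi(Z)$ converge for bounded continuous $\chi$ and every integrable $r$. This follows by approximating $r$ in $L^1$ of the common marginal by bounded continuous functions.

The noise density is analytic, and hence positive almost everywhere. We may therefore take $r$ to be the likelihood ratio of $X$ under $P_\ell$ to $X$ under $P_0$. Thus the laws of $Z$ converge weakly for every $\ell$.

By lower semicontinuity, $K$ has mean error at most $\tau$ and zero leakage. It is then responsive, contradicting Theorem 1. ∎

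### A.3 Proof of Theorem 2

Write $\hat\nu(\xi)=\int e^{\mathrm i\xi\cdot v}\nu(v)\,dv$. We first quantify the usual proof of Wiener's inversion lemma.

**Lemma 4.** *For $R\ge1$, suppose $m_R=\min_{|\xi|\le R+1}|\hat\mu(\xi)|>0$. There is a real $\nu_R\in L^1$ with $\hat\nu_R\hat\mu=1$ on $|\xi|\le R$ and*
$$\|\nu_R\|_1\le CR^nm_R^{-1-n/\eta}.$$

*Proof.* The norm $\|\hat\nu\|_W=\|\nu\|_1$ is submultiplicative and invariant under translations and dilations of $\xi$. Choose a smooth $\chi$ supported in $[-1,1]^n$ whose integer translates sum to one. Choose a Schwartz function $k$ with $\hat k=1$ on this cube.

For $\rho>0$ and $\xi_0\in\rho\mathbb Z^n$, set
$$e(\xi)=\hat k\big((\xi-\xi_0)/\rho\big)\big(\hat\mu(\xi)-\hat\mu(\xi_0)\big).$$
Then
$$\|e\|_W\le E\|k(\cdot-\rho\varepsilon)-k\|_1\le CE\min(1,\rho|\varepsilon|)\le C\rho^\eta.$$
Take $\rho=cm_R^{1/\eta}$, with $c$ small enough that $\|e\|_W\le m_R/2$ and $\rho\sqrt n\le1$. For $|\xi_0|\le R+1$, the function
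$$\frac{\chi((\xi-\xi_0)/\rho)}{\hat\mu(\xi)}=\chi\big((\xi-\xi_0)/\rho\big)\sum_{j\ge0}\frac{(-e(\xi))^j}{\hat\mu(\xi_0)^{j+1}}$$
has norm at most $C/m_R$.

Summing over the at most $C(R/\rho)^n$ such points gives the transform of an integrable function, equal to $1/\hat\mu$ on $|\xi|\le R$. The real part of that integrable function has the same property, since $\hat\mu(-\xi)=\overline{\hat\mu(\xi)}$. ∎

We now verify the construction of Section 4.

**Step 1. Convergence.** Let $b=\sup|\gamma|$ and $t_j=b^j\sum_{|\alpha|=j}|\partial^\alpha\kappa_\tau|/\alpha!$. Then $|T_j(x,z)|\le t_j(z-x)$. Applying (F3) in each coordinate gives
$$\|t_j\|_p\le\frac{(nb/\tau)^j}{j!}\|\kappa_\tau\|_p,\qquad p=1,\infty.$$
By (1) and Lemma 4,
$$\log\|\nu_{R_j}\|_1\le C_0(1+n/\eta)\,\omega\,j\log j+O(j).$$
The coefficient of $j\log j$ is below one. Hence $\sum_j\|t_j\|_p\|\nu_{R_j}\|_1<\infty$ for $p=1,\infty$, and (2) may be integrated term by term.

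We have $\int\nu_1=1$, and $\int T_j(x,z)\,dz=0$ for $j\ge1$. Together with Fourier inversion of $T_j(\cdot,z)$, this gives
$$\int K_0(x,z)\,dz=1,\qquad EK_0(x+\varepsilon,z)=\kappa_\tau(z-g(x)).\tag{8}$$

**Step 2. The majorant.** The bound $|K_0(x,z)-\kappa_\tau(z-x)|\le\Xi(z-x)$ holds with
$$\Xi=|\kappa_\tau*\nu_1-\kappa_\tau|+\sum_{j\ge1}t_j*|\nu_{R_j}|.$$
Its integral is at most
$$\int|\nu_1(v)|\,\|\kappa(\cdot-v/\tau)-\kappa\|_1\,dv+\sum_{j\ge1}\frac{(nb/\tau)^j}{j!}\|\nu_{R_j}\|_1.$$
This tends to zero as $\tau\to\infty$, by dominated convergence. Since $a$ does not depend on $\tau$, we can fix $\tau$ with $\|\Xi\|_1<a$. Then $w$ is bounded and integrable.

**Step 3. Positivity.** The triangle inequality gives $w_0*\kappa_\tau\ge aw_0$. Therefore
$$w*\kappa_\tau\ge aw\ge a(w-w_0)=w*\Xi.$$
So (3) is nonnegative, and it has integral one. By (8), the density of $Z$ under $P_\ell$ is
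$$(\kappa_\tau*w)(z-\ell)/\|w\|_1.$$
Thus $Z-\ell$ has a fixed law. Responsiveness and zero leakage follow. ∎

**Intuition.** The term of order $j$ has size about $e^{-j\log j}$ and frequency at most about $j\omega$. This is the source of the threshold $|\xi|\log|\xi|$.

### A.4 Proof of Theorem 3

Let columns $i,j$ be equal and nonzero. Choose a task $t$ containing them and an index $k\notin S_t$. Write $w=\ell_i+\mathrm i\ell_j$. Let $f$ replace $w$ by $e^{\mathrm i\ell_k}w$ and fix the other coordinates.

For $Z=g(X)$,
$$Z_i+\mathrm iZ_j=e^{-\mathrm i\varepsilon_k}\big(w+e^{-\mathrm i\ell_k}(\varepsilon_i+\mathrm i\varepsilon_j)\big),\qquad Z_l=\ell_l+\varepsilon_l\quad(l\ne i,j).$$
By rotation invariance, deleting $e^{-\mathrm i\ell_k}$ leaves the joint law unchanged. Every task contains both or neither of $i,j$, so the encoder is spurious-free. It is responsive because $\cos\varepsilon_k\ne0$ almost surely.

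A fibre of $g_{S_t}$ with $w=0$ is invariant under translation along $e_k$, whereas a fibre with $w\ne0$ is not. Hence $f$ is not task-linear. ∎

### A.5 Proof of Theorem 4

After a linear change of source coordinates, $\varepsilon\sim N(0,I)$. Put $G=g_S$, $k=|S|$, $F_z=G^{-1}(z)$ and $d_z(x)=\operatorname{dist}(x,F_z)$. Since $f$ is bi-Lipschitz, $d_z(x)\asymp|G(x)-z|$.

Let $\phi_z(y)=P(|Z_S-z|\le b+1\mid X=y)$. Almost everywhere, it equals one where $d_z\le c$ and zero where $d_z\ge C$. The function $u_z(x)=E\phi_z(x+\varepsilon)$ is constant on the fibres of $G$.

A small ball around a nearest point of $F_z$ gives a lower bound on $u_z$, and the Gaussian tail gives an upper bound. Together they yield
$$\big|\log u_z(x)+\tfrac12d_z(x)^2\big|\le C(1+d_z(x)).\tag{9}$$

**Step 1. A convex union of fibres.** Let $\mathcal C$ consist of all $x$ such that $q(x)\le q(0)$ for every convex $q:\mathbb R^n\to\mathbb R$ that is constant on fibres. It is a closed convex union of fibres containing $0$. We claim that $G$ is bounded on $\mathcal C$.

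Otherwise, take fibres $F_z\subseteq\mathcal C$ with $D=d_z(0)\to\infty$. Write their nearest points to $0$ as $D\theta_z$, and pass to a subsequence with $\theta_z\to\theta$. Then $s\theta\in\mathcal C$ for all $s\ge0$.

The functions
$$q_z(x)=\frac{\log u_z(x)-\log u_z(0)+|x|^2/2}{D}$$
are convex, since their numerators are log-Laplace transforms. For $|x|\le D$, we have $D-|x|\le d_z(x)\le|D\theta_z-x|$. Hence (9) gives
$$\theta_z\cdot x-C\le q_z(x)\le|x|+C.$$
A subsequence converges locally uniformly to a convex $q$ that is constant on fibres. It has $q(0)=0$ and $q(s\theta)\ge s-C$. This contradicts $s\theta\in\mathcal C$ for large $s$.

**Step 2. A linear subspace.** Let $H$ be the recession cone of $\mathcal C$. Suppose $r\in H$ but $-r\notin H$. Separating a point $-sr\notin\mathcal C$ from $\mathcal C$ gives a linear functional $\lambda$, bounded below on $\mathcal C$, with $\lambda(r)>0$.

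For each $s>0$, the continuous map
$$v\mapsto g_{S^c}\big(f(G(0),v)+sr\big)$$
is at bounded distance from the identity. By Brouwer's theorem it has a zero. Thus there is $x_s\in F_{G(0)}$ with $g_{S^c}(x_s+sr)=0$.

The points $x_s+sr$ lie in $\mathcal C$, so they are bounded by Step 1. But $\lambda(x_s+sr)\ge\inf_{\mathcal C}\lambda+s\lambda(r)\to\infty$, a contradiction.

Therefore $H$ is a subspace, and $\mathcal C=H+(\mathcal C\cap H^\perp)$. The second summand has no recession direction and is compact. For large $R$, the fibre through $0$ contains at least $cR^{n-k}$ unit-separated points within distance $R$ of $0$. Hence $\dim H\ge n-k$. Since $G$ is bounded on $H$, this subspace lies within bounded distance of any given fibre.

**Step 3. Normals.** Fix $x_1$, with fibre $F$. Let $\pi_z$ be the probability measure with density proportional to $\phi_z(y)e^{-|y-x_1|^2/2}$. For $x\in F$,
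$$1=\frac{u_z(x)}{u_z(x_1)}=e^{-|x-x_1|^2/2}\int e^{(x-x_1)\cdot(y-x_1)}\,\pi_z(dy).\tag{10}$$

When $D=d_z(x_1)$ is large, (9) gives $\pi_z(|y-x_1|\le2D)\ge1/2$. So some unit ball, with centre $y_z$ and $|y_z-x_1|\le2D$, has mass at least $cD^{-n}$. It follows that $|G(y_z)-z|\le C$ and $|y_z-x_1|\ge D-C$. By (10),
$$(x-x_1)\cdot(y_z-x_1)\le n\log D+C_x\qquad(x\in F).$$

Every limit point $\theta$ of $(y_z-x_1)/|y_z-x_1|$, as $|z|\to\infty$, therefore satisfies $\theta\cdot(x-x_1)\le0$ on $F$. So $\theta$ is normal to $F$ at $x_1$. Its inner product with points of $H$ is bounded above, so also $\theta\perp H$.

**Step 4. Counting dimensions.** Let $V$ be the span of these limit points. Then $\operatorname{dist}(y_z-x_1,V)=o(|z|)$.

Suppose $\dim V<k$, and fix a small $\rho>0$. For large $R$, the points $y_z$ with $R\le|z|\le2R$ are covered by $C\rho^{1-k}$ balls of radius $\rho R$. Applying $G$, we cover the annulus $R\le|z|\le2R$ by the same number of balls of radius $C\rho R$. Comparing volumes gives $1\le C\rho$, which fails for small $\rho$.

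Thus $V$ is the whole normal space of $F$ at $x_1$, and $H$ lies in the tangent space. By dimension, they are equal. Since $x_1$ was arbitrary and the fibres are connected, every fibre is a translate of $H$. ∎
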